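# Sharp Wasserstein Error Bounds for Conditional Diffusion Models with Heavy-Tailed Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 2-Wasserstein error of the discrete-time conditional DDPM sampler when returns have only a finite moment of order $q>2$. For $q=3$ and a Lipschitz score, Gao, He, He and Zha (2025) proved a bound of order $N^{-1/12}+(\varepsilon^2/\eta_1)^{1/12}$. Here $N$ is the number of steps, $\varepsilon^2$ the training error and $\eta_1$ the first noise variance. Under the same assumptions we obtain $N^{-1/2}+(\varepsilon^2/\eta_1)^{1/6}$, up to logarithms. If the network output is bounded, which clipping ensures, we remove both the smoothness assumption and the factor $1/\eta_1$. The rate is then $N^{-1/2}+\varepsilon^{\min\{1/2,\,1-2/q\}}$ for every $q>2$. For standardized returns and the usual linear schedule, we prove matching lower bounds in the number of steps, the dimension and the training error.

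## 1 Introduction

A conditional diffusion model turns observed covariates into a sampler for an unknown conditional law. Gao, He, He and Zha (2025), henceforth GHHZ, use such a model to generate $D$ stock returns from asset factors, and then optimize a portfolio against the generated law. They bound the resulting suboptimality by the 2-Wasserstein distance $\mathcal W_2$ between the true and generated laws.

Their main result, Theorem 3, bounds this distance without log-concavity or bounded support, neither of which suits financial returns. Its proof passes from KL divergence to total variation and then to $\mathcal W_2$, which leaves the exponent $1/12$. The training error is also divided by a quantity of order $\eta_1\approx1/N$, so the bound eventually deteriorates as the grid is refined.

This paper makes three contributions.

- We improve the theorem under its own assumptions. The discretization exponent rises from $1/12$ to $1/2$, and the other two exponents double. The exponent $1/2$ holds for every $q>2$, whereas the exponent $(q-2)/(4q)$ of GHHZ vanishes as $q\downarrow2$.

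- For bounded networks we need no density, no smoothness and no factor $1/\eta_1$. If the output is projected onto a ball, no moment assumption on the generated law is needed either. The main tool is a martingale correction of the DDPM step that restores the exact marginals and rarely moves the sample.

- We prove that the latter bound is sharp up to logarithms. In particular, under a linear schedule DDPM can need order $D$ steps to reach a small per-coordinate $\mathcal W_2$ error, even with exact scores.

### 1.1 Related Work

Wasserstein bounds of order $\sqrt D/N$ are known under log-concavity, or under Lipschitz-type conditions on the score across noise levels (Arsenyan et al., 2025; Stéphanovitch, 2026; Koike, 2026). When imposed on the target, these conditions exclude polynomial tails. For general bounded targets, synchronous couplings give constants exponential in the inverse stopping time (Beyler and Bach, 2025; Hiro, 2026). Yu and Yu (2026) treat heavy tails in total variation and continuous time. Zhu (2026) treats discrete conditional samplers in KL divergence.

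The closest discretization results are the $\tilde O(D/N)$ total variation bound of Li and Yan (2025), extended by Liang et al. (2025), and the $\tilde O(D^2/N^2)$ KL bounds of Jain and Zhang (2025) and Jiao et al. (2025). They use geometric schedules and early stopping. For such samplers, a Hellinger argument converts the KL bounds into the $\mathcal W_2$ rate $N^{-\min\{1/2,1-2/q\}}$, which is $N^{-1/3}$ at $q=3$. Our discretization rate has no such tail penalty and covers linear schedules.

We borrow several ideas:

- The one-step density comparison by Jensen's inequality follows Li and Yan (2025) and Liang et al. (2025).
- Telescoping of posterior variances follows Benton et al. (2024).
- Truncating the output to pass to $\mathcal W_2$ appears in S. Chen et al. (2023) and H. Chen et al. (2023).
- The likelihood identity in Lemma 5 is of the kind used by Kong et al. (2023).
- Leaving common mass in place is familiar in martingale transport (Hobson and Klimmek, 2015).
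- Our codebook example exploits the collapse transition described by Biroli et al. (2024).

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

Let $X$ be the factor matrix, $R\in\mathbb R^D$ the next return, and $P_x$ the law of $R$ given $X=x$. The factor model $R=f(X)+u$ of GHHZ is a special case. We write $|\cdot|$ for the Euclidean norm and $\xi,G_n$ for standard Gaussian vectors.

Fix a schedule $\eta_1,\dots,\eta_N\in(0,1)$. Put $\eta=\max_n\eta_n$, $\bar\zeta_n=\prod_{i\le n}(1-\eta_i)$ and $R^{(n)}=\sqrt{\bar\zeta_n}R+\sqrt{1-\bar\zeta_n}\,\xi$. The sampler of Ho et al. (2020), as used by GHHZ, starts at $\tilde R^{(N)}\sim\mathcal N(0,I_D)$ and iterates

$$
\tilde R^{(n-1)}=\frac1{\sqrt{1-\eta_n}}\Big(\tilde R^{(n)}-\frac{\eta_n}{\sqrt{1-\bar\zeta_n}}\,\epsilon_\theta(\tilde R^{(n)},n;x)\Big)+\sqrt{\frac{1-\bar\zeta_{n-1}}{1-\bar\zeta_n}\eta_n}\;G_n .
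$$

Let $Q_x$ be the law of $\tilde R=\tilde R^{(0)}$. Let $\Pi_\rho$ be the projection onto the centered ball of radius $\rho$, and let $Q_x^\rho$ be the law of $\Pi_\rho\tilde R$. Thus $Q_x^\infty=Q_x$. *Clipping* a network at $B$ means replacing $\epsilon_\theta$ by $\Pi_B\epsilon_\theta$.

The training loss is $L(\theta)=N^{-1}\sum_n\mathbb E|\xi-\epsilon_\theta(R^{(n)},n;X)|^2$. Its minimum $L^*$ over all functions is attained by the Bayes predictor $\mathbb E[\xi\mid R^{(n)},X]$.

## 3 Error Analysis

### 3.1 Setup

**Assumption 1.**

1. $\mathbb E|R|^q\le M_q$ for some $q>2$.
2. $L(\theta)-L^*\le\varepsilon^2$.

GHHZ assume $L(\theta)\le\varepsilon^2$, which implies part 2. We subtract $L^*$ because training cannot reduce it. Throughout, we write

$$
S=M_q^{2/q},\qquad \alpha=\min\Big\{\frac12,\,1-\frac2q\Big\},\qquad \iota=\bar\zeta_N(S+D),\qquad \ell=2+N\eta+\log\frac N\eta .
$$

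For a linear schedule, $\bar\zeta_N\le e^{-N(\eta_1+\eta_N)/2}$. The regime of interest is $1\lesssim N\eta\lesssim\log N$, where $\eta=\tilde O(1/N)$ and $\ell=O(\log N)$.

Theorem 3 of GHHZ assumes $q=3$, an $L_u$-Lipschitz score and $\mathbb E|\tilde R|^3\le M_3$. It states that

$$
\mathbb E_X\mathcal W_2(P_X,Q_X)\le C\sqrt S\Big(e^{-N(\eta_1+\eta_N)/2}(S+D)+\frac{S+D+DL_u}{N}+\frac{\varepsilon^2}{1-e^{-\eta_1}}\Big)^{1/12}.\tag{1}
$$

### 3.2 Wasserstein error of the conditional diffusion model

**Theorem 1.** Suppose Assumption 1 holds, and let the schedule be arbitrary. In each case below there is a radius $\rho$, depending only on the parameters in the bound, for which the stated inequality holds. The constant $C_q$ depends only on $q$.

**(a)** Suppose $|\epsilon_\theta|\le B$, and put $\lambda=1+(D+B^2)/S$. Then

$$
\mathbb E_X\mathcal W_2^2(P_X,Q_X^\rho)\le C_q\,\ell^4S\,\Big(\iota^\alpha+\lambda D\eta+(\lambda\varepsilon^2)^\alpha\Big).
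$$

**(b)** Let the network be arbitrary. Suppose each $P_x$ has a positive $C^2$ density whose logarithm has an $L_u$-Lipschitz gradient. Then

$$
\mathbb E_X\mathcal W_2^2(P_X,Q_X^\rho)\le C_q\,\ell^4S\,\Big(\iota^\alpha+(1+L_u)D\eta+(\varepsilon^2/\eta_1)^\alpha\Big).
$$

If also $\mathbb E|\tilde R|^q\le M_q$, then both statements hold with $Q_X$ in place of $Q_X^\rho$.

Under the assumptions of (1), and in the regime above, part (b) gives

$$
\mathbb E_X\mathcal W_2(P_X,Q_X)=\tilde O\bigg(\sqrt S\Big[\iota^{1/6}+\Big(\frac{D+DL_u}{N}\Big)^{1/2}+\Big(\frac{\varepsilon^2}{\eta_1}\Big)^{1/6}\Big]\bigg).
$$

All three terms of (1) are therefore improved.

The hypothesis of part (a) is mild. The network of GHHZ ends with a layer normalization followed by affine maps that do not depend on the noisy return, so it is bounded when the factors are. Any other network can be clipped at $B^2=C_q(D+\ell)$. Its excess loss is then at most $2\varepsilon^2+2\eta^{1/\alpha}/N$, as shown in the proof of part (b).

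### 3.3 Lower bounds

Here the factor $X$ is constant.

**Theorem 2.** Fix $q>2$, $M_q>0$ and $\rho\in(0,\infty]$.

**(a) Discretization.** For every $\kappa\ge1$ there are $c,D_0>0$, depending only on $q$ and $\kappa$, with the following property. Let $D\ge D_0$, $\eta/\kappa\le\eta_n\le\eta\le1/2$ for all $n$, $\bar\zeta_N\le1/2$, and $8(D+\log N)\le B^2\le\infty$. Then there is a law $P$ with $\mathbb E|R|^q\le M_q$ whose Bayes predictor, clipped at $B$, gives

$$
\mathcal W_2^2(P,Q^\rho)\ge c\min\{S,\,D,\,D^2\eta\}.
$$

**(b) Training.** Let $D$ and the schedule be arbitrary. Let $0<\varepsilon\le1/2$ and $\mathbb E(|\xi|-B)_+^2\le\varepsilon^2/4$. Then there are a law $P$ and a network bounded by $B$ that satisfy Assumption 1 and, for an absolute $c>0$,

$$
\mathcal W_2^2(P,Q^\rho)\ge c\,S\big(\varepsilon^2/\log(1/\varepsilon)\big)^\alpha .
$$

**(c) Arbitrary schedules.** Let $D=1$ and $P=\frac34\delta_0+\frac14\delta_1$. For every schedule, the Bayes predictor gives $\mathcal W_2^2(P,Q)\ge c/N-C\bar\zeta_N$, with absolute constants $c,C>0$.

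The linear schedule of Ho et al. has $\kappa=200$. To compare the two theorems, consider standardized returns, $S=D\ge D_0$, and a schedule as in Theorem 2(a) with $\iota\le\eta^{1/\alpha}$. Take $B^2=C_q(D+\ell)$ and $\eta^{1/\alpha}\le\varepsilon\le1/2$. Then, up to powers of $\ell$,

$$
\inf_\rho\ \sup\ \frac{\mathbb E_X\mathcal W_2(P_X,Q_X^\rho)}{\sqrt D}\ \asymp\ \min\{1,\sqrt{D\eta}\}+\varepsilon^{\min\{1/2,\,1-2/q\}} .
$$

The supremum is over all laws and all networks bounded by $B$ that satisfy Assumption 1.

### 3.4 Consequences for mean-variance and mean-CVaR portfolios

Theorems 1 and 2 of GHHZ bound the expected suboptimality of the long-only plug-in portfolio, with transaction costs, by $K\,\mathbb E_X\mathcal W_2(P_X,Q_X)$.

- For mean-variance with risk aversion $\gamma$, $K=2(1+2\gamma\sqrt M)$, where $M$ bounds all true and generated conditional second moments.
- For mean-CVaR with risk aversion $\Gamma$ and level $\beta$, $K=2+\Gamma/\sqrt{1-\beta}$.

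Under Theorem 1(a), the portfolio computed from $Q_X^\rho$ therefore has expected suboptimality at most

$$
C_qK\ell^2\sqrt S\,\big(\iota^{\alpha/2}+\sqrt{\lambda D\eta}+(\lambda\varepsilon^2)^{\alpha/2}\big).
$$

## 4 Conclusions

Heavy tails change the exponent with which training error enters the Wasserstein error of DDPM, but they leave the discretization exponent at $1/2$. We have not optimized the logarithms or the initialization term. Our lower bounds do not address the smoother class in Theorem 1(b), and they match the dependence on $D$ only for schedules with comparable steps.

## References

- Arsenyan, V., Vardanyan, E., Dalalyan, A. (2025). Assessing the quality of denoising diffusion models in Wasserstein distance. arXiv:2506.09681.
- Benton, J., De Bortoli, V., Doucet, A., Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
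- Beyler, E., Bach, F. (2025). Convergence of deterministic and stochastic diffusion-model samplers. arXiv:2508.03210.
- Biroli, G., Bonnaire, T., De Bortoli, V., Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Burkholder, D. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Chen, H., Lee, H., Lu, J. (2023). Improved analysis of score-based generative modeling. *ICML*.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., Zhang, A. (2023). Sampling is as easy as learning the score. *ICLR*.
- Gao, X., He, M., He, X., Zha, J. (2025). Factor-based conditional diffusion model for contextual portfolio optimization. arXiv:2509.22088.
- Guo, D., Shamai, S., Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Hiro, K. (2026). Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. arXiv:2612.08948.
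- Ho, J., Jain, A., Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hobson, D., Klimmek, M. (2015). Robust price bounds for the forward starting straddle. *Finance and Stochastics*.
- Jain, N., Zhang, T. (2025). A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306.
- Jiao, Y., Zhou, Y., Li, G. (2025). Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.
- Koike, Y. (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- Kong, X., Brekelmans, R., Ver Steeg, G. (2023). Information-theoretic diffusion. *ICLR*.
- Li, G., Yan, Y. (2025). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. *ICLR*.
- Liang, J., Huang, Z., Chen, Y. (2025). Low-dimensional adaptation of diffusion models: convergence in total variation. *COLT*.
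- Stéphanovitch, A. (2026). Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*
- Yu, Y., Yu, L. (2026). Diffusion models with heavy-tailed targets. arXiv:2601.06715.
- Zhu, Q. (2026). Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851.

## A Appendix

### A.1 Notation and preliminary results

We condition on $X=x$ except when averaging explicitly. The symbol $\lesssim$ hides constants depending only on $q$. We write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$, $\Pi=\Pi_\rho$, and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. We use $\mathbb Ee^{|\xi|^2/4}=2^{D/2}$ and $\|\xi\|_p^2\le C(D+p)$.

Hölder's inequality and the bound $y^{1-1/\ell}\le e(y+e^{-\ell})$ give

$$
\mathbb E[|V|^2f]\lesssim\|V\|_{2\ell}^2\,(\mathbb Ef+\eta)\qquad\text{for random variables }0\le f\le1.\tag{2}
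$$

**Rescaling.** Put

$$
v_n=\bar\zeta_n^{-1}-1,\qquad \delta_n=v_n-v_{n-1}=\eta_n(1+v_n),\qquad h_n=\frac{\delta_n}{v_n},
$$

and, for $n\ge2$,

$$
\tau_n=\frac{\delta_n}{v_{n-1}}=\frac{h_n}{1-h_n}=\frac{\eta_n}{1-\eta_n}\Big(1+\frac1{v_{n-1}}\Big).
$$

Let $Z_n$ be $R$ plus an independent Brownian motion at time $v_n$. Its law $p_n$ is that of $R^{(n)}/\sqrt{\bar\zeta_n}$. Define

$$
m_n(z)=\mathbb E[R\mid Z_n=z],\quad \epsilon_n^*(z)=\frac{z-m_n(z)}{\sqrt{v_n}},\quad \Sigma_n(z)=\frac{\operatorname{Cov}(R\mid Z_n=z)}{v_n},\quad d_n=\operatorname{tr}\Sigma_n .
$$

Then $\nabla m_n=\Sigma_n$. Conditional Jensen gives $\mathbb Ed_n(Z_n)\le D$ and $\|\epsilon_n^*(Z_n)\|_p\le\|\xi\|_p$. It also shows that $\mathbb Ee^{d_n(Z_n)/4}$ and $\mathbb Ee^{|\epsilon^*_n(Z_n)|^2/4}$ are at most $2^{D/2}$.

With $\hat\epsilon_n(z)=\epsilon_\theta(\sqrt{\bar\zeta_n}z,n;x)$, the sampler becomes

$$
\hat Z_N\sim\mathcal N(0,(1+v_N)I),\qquad \hat Z_{n-1}=\hat Z_n-h_n\sqrt{v_n}\,\hat\epsilon_n(\hat Z_n)+\sqrt{h_nv_{n-1}}\,G_n,\tag{3}
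$$

and $\hat Z_0=\tilde R$. Let $e_n^2=\mathbb E|\hat\epsilon_n(Z_n)-\epsilon_n^*(Z_n)|^2$, so that $\mathbb E_X\sum_ne_n^2\le N\varepsilon^2$. For $n\ge2$, two steps (3) from the same point with predictor values $\epsilon,\epsilon'$ have KL divergence $\tau_n|\epsilon-\epsilon'|^2/2$.

Let $K_n$ be the kernel (3) with $\epsilon_n^*$ in place of $\hat\epsilon_n$. The *Bayes chain* $\bar Z$ starts from $p_N$ and uses the kernels $K_n$. The true reverse kernel $K_n^*$ is given by the Brownian bridge formula

$$
Z_{n-1}=\big[Z_n-h_n\sqrt{v_n}\,\epsilon_n^*(Z_n)+\sqrt{h_nv_{n-1}}\,G_n\big]+h_n\big(R-m_n(Z_n)\big),\tag{4}
$$

where $G_n$ is independent of $(R,Z_n)$.

**Splitting the noise levels.** We split at a level $u$ satisfying

$$
0<u\le1\le v_N,\qquad D\eta\ell^3\le c_qu,\tag{5}
$$

where $c_q$ is sufficiently small. For $w\in[6\eta,1]$ let $n(w)=\max\{n:v_n\le w\}$, and put $k=n(u)$. Since $\delta_n\le3\eta$ whenever $v_{n-1}\le1$,

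$$
v_{n(w)}\ge w/2,\qquad \tau_n\le4\eta/w\quad\text{for }n>n(w).\tag{6}
$$

We also have

$$
\sum_{n>k}\tau_n\le2\log\frac{v_N}{v_k}\lesssim\ell,\qquad \sum_{n\le k}\delta_nh_n\lesssim\eta\ell.\tag{7}
$$

The first bound uses $\tau_n\le1$ and $v_N\le e^{2N\eta}$. In the second sum, the terms with $v_n\le\eta$ total at most $\eta$. For the others, $\delta_n\le2\eta$ and $\sum h_n\le1+\log(1/\eta)$.

The following five lemmas are proved in Section A.3. The first compares two chains through a stopping rule.

**Lemma 1.** Let $\mu,\nu$ be the path laws of two Markov chains on levels $N,\dots,j$, with kernels $A_n,A_n'$. Let $E_{N-1}\supset\dots\supset E_j$ be sets of paths, with $E_{n-1}$ determined by the states at levels $\ge n$. Then

$$
H^2(\mu,\nu)\le3\Big(\mathrm{KL}(\mu_N\|\nu_N)+\sum_{n>j}\mathbb E_\mu\big[1_{E_{n-1}}\mathrm{KL}(A_n\|A_n')\big]+\mu(E_j^c)\Big).
$$

**Lemma 2 (one step).** For $n\ge2$ there is a function $g_n\ge0$ such that

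$$
(e^{-g_n}p_n)K_n\le p_{n-1},\qquad \mathrm{KL}\big(K_n^*(z)\|K_n(z)\big)\le g_n(z)/2,
$$

and, for every $\bar\tau\ge\tau_n$,

$$
g_n\le\bar\tau\,\big(d_n-K_n^*d_{n-1}+2\tau_nd_n\big).\tag{8}
$$

If the smoothness condition of Theorem 1(b) holds and $L_uv_n\le1/2$, then also $p_nK_n\le e^{3L_uD\delta_nh_n}p_{n-1}$.

**Lemma 3 (martingale correction).** For $n\ge1$ there is a mean-preserving Markov kernel $\mathsf M_n$ with $p_nK_n\mathsf M_n=p_{n-1}$. Its displacement $J_n$, from an input with law $p_nK_n$, satisfies $\mathbb E|J_n|^2\le D\delta_nh_n$. For $n\ge2$, it also satisfies $\mathbb P(J_n\ne0)\le\mathbb Eg_n(Z_n)$.

Write $\eta_*=\eta^{1/\alpha}$, and let $\bar q_k,\hat q_k$ be the laws of $\bar Z_k,\hat Z_k$. The next two lemmas show that discretization neither adds nor loses much tail mass.

**Lemma 4.** Under (5), there are a number $a\le1$ with $a\lesssim D\eta\ell^3/u$, and events $E_N\supset\dots\supset E_k$ with $E_{n-1}$ determined by levels $\ge n$, such that the Bayes chain satisfies

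$$
\mathbb P(\bar Z_n\in\cdot\,,\,E_n)\le e^ap_n\quad(k\le n\le N),\qquad \mathbb P(E_k^c)\le\eta_* .
$$

**Lemma 5.** Under (5), the function $w(z)=\mathbb E[|\Pi R|^2\mid Z_k=z]$ satisfies

$$
\int w\,d(p_k-\bar q_k)\lesssim\|R\|_q^2\,D\eta\ell/u .
$$

### A.2 Proof of Theorem 1

Both parts rest on the following bound, which we prove after deducing the theorem.

**Proposition 1.** Suppose that Assumption 1 and (5) hold and that $|\epsilon_\theta|\le B$. Let

$$
\iota+N\eta\varepsilon^2/u+\eta_*\le\mathcal E\le1/2,\qquad \rho=(M_q/\mathcal E)^{1/q},\qquad b=u(B^2+D+\ell).
$$

Then $\mathbb E_X\mathcal W_2^2(P_X,Q_X^\rho)\lesssim(S+b)\big(D\eta\ell^3/u+\mathcal E^\alpha\big)$.

This choice of $\rho$ gives

$$
M_q\rho^{2-q}=\rho^2\mathcal E=S\mathcal E^{1-2/q}\le S\mathcal E^\alpha.\tag{9}
$$

**Proof of Theorem 1.** We specify $u$ and $\mathcal E$ in each case below. If $\mathcal E>1/2$ or $D\eta\ell^3>c_qu$, the asserted bound is at least a constant times $S$. We then take $\rho=\sqrt S$, for which $\mathbb E_X\mathcal W_2^2\le4S$. Otherwise $\iota\le1/2$, so $v_N\ge1$ and (5) holds.

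The final assertion of the theorem follows from $\mathbb E|\tilde R-\Pi\tilde R|^2\le M_q\rho^{2-q}$ and (9).

*(a)* Take $u=1/\lambda$ and $\mathcal E=\iota+N\eta\lambda\varepsilon^2+\eta_*$. Then $b\lesssim\ell S$, and Proposition 1 gives the claim.

*(b)* Take $u=1/(2+2L_u)$ and $\mathcal E=\iota+2N\eta\varepsilon^2/\eta_1+3\eta_*$. The Cramér–Rao inequality gives $D\le L_uS$. By the exponential moment of $\epsilon_n^*$, we can choose $B^2=C_q(D+\ell)$ so that

$$
\mathbb E\big[(1+|\epsilon_n^*(Z_n)|^2)\,1\{|\epsilon_n^*(Z_n)|>B/2\}\big]\le\eta_*/N .
$$

Because $\Pi_B$ is 1-Lipschitz, the network clipped at $B$ has excess loss at most $2\varepsilon^2+2\eta_*/N$. Also $\eta_1\le\eta\le u$ and $b\lesssim\ell S$. Proposition 1 therefore gives the desired bound for the clipped network. It remains to remove the clipping.

Set $E_n=E_k$ for $1\le n<k$. By Lemma 4, the last part of Lemma 2, (5) and (7),

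$$
\mathbb P(\bar Z_n\in\cdot\,,E_n)\le e^{a+CL_uD\eta\ell}p_n\lesssim p_n\qquad(1\le n\le N).
$$

Convexity of KL divergence and $\bar\zeta_N\le1/2$ give

$$
\mathrm{KL}\big(p_N\|\mathcal N(0,(1+v_N)I)\big)\le\bar\zeta_N(\|R\|_2^2+D).\tag{10}
$$

Moreover $\tau_n\le2\eta/\eta_1$. By Lemma 1, the Bayes chain and the unclipped sampler, on levels $N,\dots,1$, satisfy $\mathbb E_XH^2\lesssim\mathcal E$.

Let $F$ be the set of paths along which $|\hat\epsilon_n|>B$ for some $n$. Under the Bayes chain,

$$
\mathbb P(F)\lesssim\eta_*+\sum_n\big(\eta_*/N+4e_n^2/B^2\big),
$$

whose average over $X$ is $\lesssim\mathcal E$. Since $\nu(F)\le2\mu(F)+2H^2(\mu,\nu)$ for any two laws, the same bound holds for the unclipped sampler.

When driven by the same noise, the clipped and unclipped samplers coincide outside $F$. The mean squared distance between their projected outputs is thus $\lesssim\rho^2\mathcal E$, and (9) finishes the proof. ∎

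**Proof of Proposition 1.** Put $f(z)=b+|\Pi z|^2$.

*Step 1: the Bayes chain at level $k$.* By Lemma 4, $(\bar q_k-p_k)_+$ is at most $2ap_k$ plus a measure of mass at most $\eta_*$. Hence both parts of $\bar q_k-p_k$ have mass at most $2a+\eta_*$, and

$$
\int(f+w)\,d(\bar q_k-p_k)_+\lesssim a(\|R\|_2^2+b)+(b+\rho^2)\eta_* .
$$

For the negative part, use

$$
|\Pi z|^2\le2w(z)+2\mathbb E\big[|Z_k-R|^2\mid Z_k=z\big].
$$

Since $(p_k-\bar q_k)_+\le p_k$, inequality (2) shows that the last term contributes $\lesssim b(a+\eta)$. The first term is controlled by Lemma 5 and the identity

$$
\int w\,d(p_k-\bar q_k)_+=\int w\,d(\bar q_k-p_k)_++\int w\,d(p_k-\bar q_k).
$$

Now average over $X$, using $\mathbb E_X\|R\|_q^2\le S$, $\eta_*\le\mathcal E$ and (9). This gives

$$
\mathbb E_X\int f\,d|\bar q_k-p_k|\lesssim(S+b)\big(D\eta\ell^3/u+\mathcal E^\alpha\big).\tag{11}
$$

*Step 2: the learned chain at level $k$.* Let $H=H(\bar q_k,\hat q_k)$. Lemmas 1 and 4, with (6) and (10), give $\mathbb E_XH^2\lesssim\mathcal E$. For densities,

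$$
|\hat q-\bar q|\le2\sqrt{\bar q}\,\big|\sqrt{\hat q}-\sqrt{\bar q}\big|+\big(\sqrt{\hat q}-\sqrt{\bar q}\big)^2 .
$$

Therefore

$$
\int f\,d|\hat q_k-\bar q_k|\le2H\Big(\int f^2d\bar q_k\Big)^{1/2}+(b+\rho^2)H^2 .
$$

Lemma 4 gives $\int f^2d\bar q_k\lesssim b^2+\mathbb E|\Pi R|^4+\rho^4\eta_*$. The average of $\mathbb E|\Pi R|^4$ over $X$ is at most $S^2$ if $q\ge4$, and at most $M_q\rho^{4-q}=\rho^4\mathcal E$ if $q<4$. By Cauchy–Schwarz and (9),

$$
\mathbb E_X\int f\,d|\hat q_k-\bar q_k|\lesssim(S+b)\sqrt{\mathcal E}+\rho^2\mathcal E\lesssim(S+b)\mathcal E^\alpha.\tag{12}
$$

*Step 3: a coupling below level $k$.* Let $Y$ start from $p_k$ and use the kernels $K_n\mathsf M_n$. Then $Y_n\sim p_n$ for all $n\le k$, and in particular $Y_0\sim P_x$.

Put $u_j=2^{-j}u$ and $n_j=n(u_j)$ for $0\le j\le j_*$, where $6\eta\le u_{j_*}<12\eta$. Note that $j_*\lesssim\ell$. For $j<j_*$, block $j$ consists of the steps from level $n_j$ to level $n_{j+1}$. By (6), within this block $\tau_n\le8\eta/u_j$ and $\sum\tau_n\le4$. Taking expectations in (8) and telescoping gives

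$$
\sum_{\text{block }j}\mathbb Eg_n(Z_n)\lesssim D\eta/u_j .
$$

Couple $\hat Z_k$ and $Y_k$ maximally. As long as the chains agree at the start of a block, couple their values at its end maximally, and fill in each chain from its own conditional law. After a disagreement, and below level $n_{j_*}$, run them independently. Let $F_j$ be the event that the first disagreement at a block endpoint occurs at the end of block $j$.

Since $Y_{n_j}\sim p_{n_j}$, the probability of $F_j$ is at most the total variation distance between the two path laws on block $j$, both started from $p_{n_j}$. To bound this distance, introduce a hybrid chain that applies the learned step and then $\mathsf M_n$. Record positions both before and after each correction.

The KL divergence from $Y$ to the hybrid is $\frac12\sum\tau_ne_n^2$. Their total variation distance is thus at most $t=\frac12(\sum\tau_ne_n^2)^{1/2}$. The hybrid agrees with the learned chain unless some correction is nonzero. By Lemma 3, this has probability at most $\sum\mathbb Eg_n(Z_n)+t$. Consequently,

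$$
\mathbb P(F_j)\lesssim\frac{D\eta}{u_j}+\Big(\frac\eta{u_j}\sum_{n=1}^Ne_n^2\Big)^{1/2}.\tag{13}
$$

*Step 4: the cost of the coupling.* Write $Y_0-Y_n=A_n+\sum_{i\le n}J_i$, where $A_n$ collects the drift and Gaussian terms. We have $\sum_{i\le n}h_i\sqrt{v_i}\le2\sqrt{v_n}$ and $\sum_{i\le n}h_iv_{i-1}\le v_n$. Minkowski's inequality gives

$$
\|A_n\|_{2\ell}^2+\|\hat Z_0-\hat Z_n\|_{2\ell}^2\lesssim v_n(B^2+D+\ell)=bv_n/u.\tag{14}
$$

The corrections $J_k,\dots,J_1$ are martingale differences. By Doob's inequality, Lemma 3 and (7),

$$
\mathbb E\max_{n\le k}\Big|\sum_{i\le n}J_i\Big|^2\lesssim D\eta\ell .
$$

This term is counted once for all the disjoint events below. By (2) and (14), the remaining contributions to $\mathbb E|\Pi\hat Z_0-\Pi Y_0|^2$ are, up to constants:

- $\int f\,d|\hat q_k-p_k|+b\eta$ on the event $\{\hat Z_k\ne Y_k\}$;
- $2^{-j}b\,(\mathbb P(F_j)+\eta)$ on $F_j$, because the chains agree at level $n_j$;
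- $b\eta/u$ when they agree at every block endpoint.

Summing with (13) yields

$$
\mathbb E|\Pi\hat Z_0-\Pi Y_0|^2\lesssim\int f\,d|\hat q_k-p_k|+b\Big(\frac{D\eta\ell}u+\Big(\frac\eta u\sum_ne_n^2\Big)^{1/2}\Big).
$$

The square root has average at most $\sqrt{\mathcal E}$. The average of $\mathbb E|Y_0-\Pi Y_0|^2$ is at most $M_q\rho^{2-q}$. Now (9), (11) and (12) complete the proof. ∎

### A.3 Proofs of the lemmas

**Proof of Lemma 1.** Freeze each chain at the first level $n$ at which $E_{n-1}$ fails. Let $s$ be the sum of the KL terms in the statement. By the chain rule, the frozen laws have $H^2\le\mathrm{KL}\le s$. They coincide with the original laws on $E_j$. Thus $H^2(\mu,\nu)\le s+\mu(E_j^c)+\nu(E_j^c)$, and $\nu(E_j^c)\le2\mu(E_j^c)+2s$. ∎

**Proof of Lemma 2.** Drop the index $n$, and define

$$
r=d-(1-h)K^*d_{n-1},\qquad g=\tau r+\tau^2d/2 .
$$

Given $Z_n=z$, formula (4) makes $Z_{n-1}$ a Gaussian observation of $R/\sqrt v$ with signal-to-noise ratio $\tau$. Its minimum mean-square error is $(1-h)K^*d_{n-1}=d-r$. The best linear estimator has error $\operatorname{tr}[\Sigma(I+\tau\Sigma)^{-1}]$. Since $\log(1+y)\ge y/(1+y)$, it follows that

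$$
\tau r\ge\operatorname{tr}\big[\tau^2\Sigma^2(I+\tau\Sigma)^{-1}\big]\ge\tau d-\log\det(I+\tau\Sigma)\ge0.\tag{15}
$$

In particular, $r\le(1+\tau)r=(1+\tau)d-K^*d_{n-1}$, which proves (8).

Let $\mathcal I$ be the mutual information in this observation. Then $\mathrm{KL}(K^*\|K)=\tau d/2-\mathcal I$. The identity $\mathcal I=\frac12\int_0^\tau\mathrm{mmse}(s)\,ds$ (Guo et al., 2005) and monotonicity of the mmse give $\mathcal I\ge\tau(d-r)/2$. Hence $\mathrm{KL}(K^*\|K)\le g/2$.

The kernel $K$ applies the map $T(z)=(1-h)z+hm(z)$ and then adds Gaussian noise of variance $hv_{n-1}$. The map $T$ is a diffeomorphism, since

$$
\nabla T=(1-h)(I+\tau\Sigma)\succeq(1-h)I .
$$

Let $p'$ be the density of $R+(1-h)\sqrt v\,\xi$. Adding the same noise to $p'$ gives $p_{n-1}$. It therefore suffices to show that $p'(Tz)\det\nabla T(z)\ge e^{-g(z)}p(z)$.

Put $\xi=(z-R)/\sqrt v$, which has conditional mean $\epsilon^*$ and conditional covariance $\Sigma$. By Jensen's inequality,

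$$
\frac{p'(Tz)}{p(z)}=(1-h)^{-D}\,\mathbb E\Big[\exp\Big(\frac{|\xi|^2}2-\frac{|\xi-h\epsilon^*|^2}{2(1-h)^2}\Big)\Bigm|Z_n=z\Big]\ge(1-h)^{-D}e^{-\tau d-\tau^2d/2}.
$$

Multiply by $\det\nabla T$ and apply (15).

In the smooth case, the Hessian of the negative log posterior lies between $(v^{-1}-L_u)I$ and $(v^{-1}+L_u)I$. The Cramér–Rao and Brascamp–Lieb inequalities give

$$
(1+L_uv)^{-1}I\preceq\Sigma\preceq(1-L_uv)^{-1}I .
$$

Substitute $y\mapsto y-h(y-m(z))$ in the convolution defining $p'(Tz)$, and apply Jensen's inequality:

$$
\log\frac{p'(Tz)}{p(z)}=\log\mathbb E\Big[\frac{p_0(R-h(R-m))}{p_0(R)}\Bigm|Z_n=z\Big]\ge-h(d-D)-\tfrac12L_uh^2vd .
$$

Here we used $\mathbb E[\nabla\log p_0(R)\cdot(R-m)\mid Z_n=z]=d-D$, which follows by integration by parts. Also,

$$
\log\det\nabla T\ge h(d-D)-h^2\|\Sigma-I\|_F^2 .
$$

Since $d\le2D$ and $\|\Sigma-I\|_F^2\le2L_uvD$, the two lower bounds sum to at least $-3L_uDh^2v=-3L_uD\delta h$. ∎

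**Proof of Lemma 3.** Let $\mu=p_nK_n$ and $\nu=p_{n-1}$. The last term of (4) has mean zero given $(Z_n,G_n)$, so $\mu\le\nu$ in convex order. Subtracting the common part preserves this order:

$$
\mu-\mu\wedge\nu\ \le_{\mathrm{cx}}\ \nu-\mu\wedge\nu .
$$

Strassen's theorem (1965) states that two measures on $\mathbb R^D$ in convex order, with finite first moments, are connected by a mean-preserving kernel. Use such a kernel on the residual parts, and leave the common part in place.

The probability of moving is at most $\mathrm{TV}(\mu,\nu)$. For $n\ge2$, both $\mu$ and $\nu$ dominate $(e^{-g_n}p_n)K_n$, so $\mathrm{TV}(\mu,\nu)\le\mathbb Eg_n(Z_n)$. Finally, the martingale property and (4) give

$$
\mathbb E|J_n|^2=\int|z|^2\,d(\nu-\mu)=h_n^2v_n\,\mathbb Ed_n(Z_n)\le D\delta_nh_n .\qquad∎
$$

**Proof of Lemma 4.** Call a state at level $n$ *good* if $d_n\le\Lambda$, where $\Lambda=2D+4\log(6N/\eta_*)$. By the exponential moment of $d_n$, the bad states have $p_n$-measure at most $\eta_*/(6N)$. Set

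$$
a_0=\frac{4\eta}u\Lambda\Big(1+2\sum_{n>k}\tau_n\Big),\qquad j=\lceil\log_2(2/\eta_*)\rceil,\qquad a=5ja_0 .
$$

By (7), $a\lesssim D\eta\ell^3/u$. Hence $a\le1$ when $c_q$ is small.

Start at any state and any level. Let $A$ be the sum of $g_i$ along the path, over levels $i>k$ that precede the first bad state. By (8), each summand is at most $a_0$. Under the true kernels, (8) telescopes to give $\mathbb EA\le a_0$.

Stop the paths at the first bad state. By Lemma 2, the KL divergence from the stopped true chain to the stopped Bayes chain is at most $a_0/2$. Markov's and Pinsker's inequalities show that, under the Bayes kernels,

$$
\mathbb P(A>4a_0)\le\tfrac14+\sqrt{a_0/4}\le\tfrac12 .
$$

This holds for every starting point. As in Khas'minskii's lemma, restart the sum each time it exceeds $4a_0$, at which moment it is at most $5a_0$. The strong Markov property gives $\mathbb P(A>a)\le2^{-j}$.

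Let $E_n$ be the event that $\bar Z_N,\dots,\bar Z_{n+1}$ are good and $\sum_{i>n}g_i(\bar Z_i)\le a$. Iterating Lemma 2 gives

$$
\mathbb E\Big[e^{-\sum_{i>n}g_i(\bar Z_i)};\ \bar Z_n\in\cdot\Big]\le p_n ,
$$

which proves the domination. Finally,

$$
\mathbb P(E_k^c)\le2^{-j}+\sum_{n>k}\mathbb P(E_n,\ \bar Z_n\text{ bad})\le\frac{\eta_*}2+\frac{e\,\eta_*}6\le\eta_* .\qquad∎
$$

**Proof of Lemma 5.** Let $U_s=sR+W_s$, where $W$ is an independent Brownian motion, and put $s_n=1/v_n$. By time inversion we may take $Z_n=U_{s_n}/s_n$. The process $m(s)=\mathbb E[R\mid U_s]$ is a martingale, and $\|R-m(s)\|_p\le2s^{-1/2}\|\xi\|_p$.

In these coordinates, $K_n$ is a Brownian step on $[s_n,s_{n-1}]$ with constant drift $m(s_n)$. The true step has density $\exp(\psi_{s_{n-1}}-\psi_{s_n})$ relative to a driftless step, where

$$
\psi_s=\log\int e^{y\cdot U_s-s|y|^2/2}\,P_x(dy).
$$

Itô's formula gives $d\psi_s=m(s)\cdot dU_s-\frac12|m(s)|^2ds$. The likelihood ratio $\mathcal L$ of the Bayes chain to the true chain, on levels $N,\dots,k$, therefore satisfies

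$$
-\log\mathcal L=\sum_{n>k}\int_{s_n}^{s_{n-1}}\big(m(s)-m(s_n)\big)\cdot dW_s+\frac\Xi2,
$$

where

$$
\Xi=\sum_{n>k}\int_{s_n}^{s_{n-1}}\big(|R-m(s_n)|^2-|R-m(s)|^2\big)\,ds .
$$

The stochastic integrals have mean zero given $R$. Put $r=q/(q-2)$. Using $1-\mathcal L\le-\log\mathcal L$ and Hölder's inequality,

$$
\int w\,d(p_k-\bar q_k)=\mathbb E\big[|\Pi R|^2(1-\mathcal L)\big]\le\tfrac12\|R\|_q^2\,\|\Xi\|_r .
$$

Group the steps by the dyadic interval $[\sigma,2\sigma)$ that contains $s_n$. There are $O(\ell)$ groups. Within a group, the lengths $\Delta_n=s_{n-1}-s_n=\tau_ns_n$ are at most $c=8\eta\sigma/u$.

Fix $t\in(0,1)$. Sample $m$ at the times $s_n$ and $s_n+t\Delta_n$ of the group, and append the terminal value $R$. This gives a martingale $(M_i)$ with increments $y_i$. The group's contribution to $\Xi$ is the integral over $t$ of

$$
\sum_ic_i\big(|R-M_{i-1}|^2-|R-M_i|^2\big)=\sum_ic_i|y_i|^2+2\sum_i\Big(\sum_{j<i}c_jy_j\Big)\cdot y_i ,\tag{16}
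$$

for deterministic weights $c_i\in[0,c]$.

Let $\mathcal S^2=\sum_i|y_i|^2$. For $1<p<\infty$, the terminal value, maximal function and square function of a Hilbert-space martingale started at zero have comparable $L^p$ norms, with constants depending only on $p$ (Burkholder, 1988, and Doob's inequality). The $L^r$ norm of (16) is therefore at most a constant times

$$
c\|\mathcal S\|_{2r}^2+\Big\|\max_i\Big|\sum_{j\le i}c_jy_j\Big|\Big\|_{2r}\|\mathcal S\|_{2r}\lesssim c\|R-M_0\|_{2r}^2\lesssim\frac{cD}\sigma\lesssim\frac{D\eta}u .
$$

Integrating over $t$ and summing over the groups gives $\|\Xi\|_r\lesssim D\eta\ell/u$. ∎

### A.4 Proof of Theorem 2

**Part (a).** We mix a Gaussian with a random codebook and show that the sampler misses the codebook.

Let $t=c_1\min\{1,S/D,D\eta\}$, where $c_1\le1/20$ will be chosen small. Rescale space by $t^{-1/2}$, and write $v_n$ for the rescaled variances $v_n/t$. The quantities $h_n,\tau_n$ and the form of the update (3) are unchanged. The initial variance is at most $2(1+v_N)$. Below, $o(1)$ refers to $D\to\infty$, uniformly over the admissible schedules.

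Draw $J$ uniformly from $\{2^{D+1},2^{D+2},\dots,2^{2D}\}$. Draw independent standard Gaussian points $x_1,\dots,x_J$, and set

$$
P=\frac12\mathcal N(0,I)+\frac1{2J}\sum_{j=1}^J\delta_{x_j}.
$$

*The reference chain.* Let $Z'$ have the sampler's initial law but use the Bayes predictor of $\mathcal N(0,I)$. It does not depend on the codebook. We have $Z_n'\sim\mathcal N(0,r_n(1+v_n)I)$, where

$$
r_{n-1}\le\frac{1+v_{n-1}}{1+v_n}\,r_n+\frac{\delta_n}{1+v_n}.
$$

Hence $r_n\le2$ for all $n$. The reference predictor exceeds $B$ in norm at some step with probability at most $N2^{D/2}e^{-B^2/8}=o(1)$.

At a state $z$ and variance $v$, the reference posterior is $\pi=\mathcal N(m,\sigma^2I)$, with $m=z/(1+v)$ and $\sigma^2=v/(1+v)$. Let $f$ be its density relative to $\mathcal N(0,I)$, and put

$$
\omega_j=f(x_j)/J,\qquad V=\sum_j\omega_j(x_j-m).
$$

The posterior mean under $P$ is $m+V/(1+\sum_j\omega_j)$. When the reference predictor has norm at most $B$, the clipped predictor of $P$ therefore differs from it by at most $|V|/\sqrt v$. We bound $V$ at $z=Z_n'$ in two ways.

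*First bound.* Fix $\omega_0>0$. Averaging over the $D$ values of $J$ and summing geometric series gives, for every $y>0$,

$$
\mathbb E_J\big[(J/y)1\{y/J>\omega_0\}\big]\le\frac2{D\omega_0},\qquad \mathbb E_J\big[(y/J)1\{y/J\le\omega_0\}\big]\le\frac{2\omega_0}D .
$$

Change measure from $\mathcal N(0,I)$ to $\pi$. The first inequality shows that some $\omega_j$ exceeds $\omega_0$ with probability at most $2/(D\omega_0)$. Let $V'$ be the part of $V$ with $\omega_j\le\omega_0$. The second inequality shows that the total variance of $V'$ given $(z,J)$ has average at most $2\omega_0\sigma^2$.

The conditional mean of $V'$ is $\mathbb E_\pi[(x-m)1\{f(x)\le J\omega_0\}]$. By Cauchy–Schwarz in each direction, its squared norm is at most $\sigma^2F_J(1-F_J)$, where $F_J=\pi(f\le J\omega_0)$. For independent $x,x'\sim\pi$,

$$
\sum_JF_J(1-F_J)\le1+\mathbb E\big|\log_2f(x)-\log_2f(x')\big|\le C(\sqrt D+|m|),
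$$

because $\operatorname{Var}_\pi(\log f)=(1-\sigma^2)^2D/2+\sigma^2|m|^2$. Also $\mathbb E|m|^2\le2D$. Taking $\omega_0=(D\tau)^{-1/2}$ gives, for every $\tau>0$,

$$
\mathbb E\min\{1,\tau|V|^2/\sigma^2\}\le4\sqrt{\tau/D}+C\tau/\sqrt D.\tag{17}
$$

*Second bound.* Suppose $v\ge20$. The summands of $V$ are centered. Completing the square shows that $f\pi$ is a Gaussian measure with mass at most $(1+1/v)^{D/2}e^{|m|^2}$, covariance at most $I$, and mean within $|m|$ of $m$. Hence

$$
\mathbb E|V|^2\le2^{-D}(1+1/v)^{D/2}D\,\mathbb Ee^{2|m|^2}\le D\,2^{-D}\Big(\frac{1+1/v}{1-8/v}\Big)^{D/2}\le D(2/3)^D.\tag{18}
$$

*Comparison of the chains.* Let $V_n$ denote $V$ at level $n$, and put $k_n=\tau_n|V_n|^2/v_n$. Apply Lemma 1 on levels $N,\dots,1$, stopping when $k_n>1$ or the reference predictor exceeds $B$. Averaging over the codebook gives

$$
\mathbb EH^2\le3\sum_{n\ge2}\mathbb E\min\{1,k_n\}+o(1).
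$$

Since $\tau_n/v_n=1/v_{n-1}-1/v_n$, the steps with $v_{n-1}\ge20$ contribute $o(1)$ by (18).

In the original scale, $v_{n-1}\ge(n-1)\eta/\kappa$. The remaining steps therefore satisfy $n-1\le20\kappa c_1D$ and $\tau_n\le4\kappa/(n-1)$. By (17) and $\sigma^2\le v_n$,

$$
\mathbb EH^2\le C\kappa\sqrt{c_1}+o(1).
$$

Consider now the deterministic last step. Inequality (17) with $\tau=1$ shows that the two samplers map $Z_1'$ to points within distance $1$ of each other, with probability $1-o(1)$.

*Conclusion.* Every ball of radius $\sqrt D/10$ has standard Gaussian measure at most $(e/100)^{D/2}$. Since $\Pi Z_0'$ is independent of the codebook, it lies within $\sqrt D/10$ of a codeword with probability at most $4^D(e/100)^{D/2}=o(1)$.

Let $\mathcal A$ be the $\sqrt D/20$-neighborhood of the codebook. For $c_1$ small and $D\ge D_0$, the preceding estimates give $\mathbb E\,Q^\rho(\mathcal A)\le1/100$. By Markov's inequality, some codebook satisfies both

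$$
Q^\rho(\mathcal A)\le1/4\qquad\text{and}\qquad J^{-1}\sum_j|x_j|^q\le2\mathbb E|\xi|^q .
$$

The law $P$ gives this codebook mass $1/2$, so $\mathcal W_2^2(P,Q^\rho)\ge D/1600$. In the original scale, the squared distance is at least $tD/1600$. The $q$-th moment is at most $C_q(tD)^{q/2}$, which is at most $M_q$ for small $c_1$. ∎

**Part (b).** Let $0<p\le1/4$, $0<\Delta\le1$, $p'=(1+\Delta)p$ and $a^q=M_q/(2p)$. Fix a point at distance $a$ from the origin. Let $P$ and $P'$ give it mass $p$ and $p'$ respectively, with the remaining mass at the origin. Both laws satisfy the moment condition. Use the Bayes predictor of $P'$, clipped at $B$, as the network for both. By Jensen's inequality, its excess loss under $P'$ is at most $\varepsilon^2/4$.

Let $w,w'$ be the two posterior probabilities of the nonzero atom at level $n$. Their odds ratio lies in $[1,1+2\Delta]$, so $|w'-w|\le2\Delta w(1-w)$. Put $y=a^2/v_n$. Under $P$ we have $\mathbb Ew=p$ and $\mathbb E\sqrt{w(1-w)}\le e^{-y/8}$. The mean squared difference of the two Bayes predictors is therefore

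$$
y\,\mathbb E(w-w')^2\le\Delta^2y\min\{p,e^{-y/8}\}\le8\Delta^2p\log(1/p).
$$

If $q\ge4$, choose $p=1/4$ and $\Delta=\varepsilon/4$. If $q<4$, choose $\Delta=1$ and $p=c\varepsilon^2/\log(1/\varepsilon)$ with $c$ small. In both cases the last bound is at most $\varepsilon^2/4$. Since clipping is 1-Lipschitz, the excess loss under $P$ is at most $(\varepsilon/2+\varepsilon/2)^2=\varepsilon^2$.

The output law is the same for both targets, whereas

$$
\mathcal W_2^2(P,P')=a^2p\Delta\ge\tfrac12Sp^{1-2/q}\Delta .
$$

By the triangle inequality, one of the two targets gives the claimed bound. ∎

**Part (c).** Let $\sigma$ be the logistic function, $s_n=1/v_n$, and $Y_n=-\log3+s_n(\hat Z_n-\frac12)$. The output is $\sigma(Y_1)$, and for $n\ge2$,

$$
Y_{n-1}=Y_n+\Delta_n\big(\sigma(Y_n)-\tfrac12\big)+\sqrt{\Delta_n}\,G_n,\qquad \Delta_n=s_{n-1}-s_n .
$$

Call a density *left-leaning* if its value at $-x$ is at least its value at $x$ for all $x>0$. The law of $Y_N$ is left-leaning. Each kernel commutes with reflection and sends a negative point to a left-leaning law. Hence every $Y_n$ is left-leaning.

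Put $f(x)=\mathbb E\sigma(x+\sqrt\Delta\,\xi)$ and $w=\sigma(y)$. Define

$$
b(y,\Delta)=w-f\big(y+\Delta(w-\tfrac12)\big),\qquad b(y,\infty)=w-1\{y>0\}.
$$

These functions are odd in $y\ne0$. With $\Delta_1=\infty$, telescoping gives

$$
\mathbb P(Y_1>0)=\mathbb E\sigma(Y_N)-\sum_{n=1}^N\mathbb E\,b(Y_n,\Delta_n).\tag{19}
$$

The true posterior probability is a martingale, so $w=wf(y+\Delta/2)+(1-w)f(y-\Delta/2)$. Taylor's formula then gives $b=\int f''K$, where

$$
K(x)=\min\big\{(1-w)(x-y+\Delta/2),\ w(y+\Delta/2-x)\big\}_+ .
$$

The function $f''$ is odd and positive on $(-\infty,0)$. For $y<0<x$ we have $K(-x)\ge K(x)$, and $K$ is not even. Thus $b(y,\Delta)>0$ for $y<0$.

The ratio $b(y,\Delta)/\min\{\Delta^2,1\}$ tends to $w(1-w)\sigma''(y)/2$ as $\Delta\to0$, and to $w$ as $\Delta\to\infty$. Both limits are positive and uniform on $I=[-2,-\frac12]$. By compactness, $b\ge c\min\{\Delta^2,1\}$ on $I$.

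The variable $Y_n+\log3$ is a centered Gaussian of variance $s_n+s_N^2$ plus a term bounded by $s_n/2$. There is therefore an absolute $s_*\in(0,1)$ such that $\mathbb P(Y_n\in I)\ge3/4$ whenever $s_n\le s_*$. Since the laws are left-leaning, every summand in (19) is nonnegative, and those with $s_n\le s_*$ are at least $\frac c2\min\{\Delta_n^2,1\}$.

We may assume $s_N\le s_*/2$, since otherwise the claim holds by taking $C$ large. The steps with $s_n\le s_*$ then have total length at least $s_*/2$. By Cauchy–Schwarz, the sum in (19) is at least $c'/N$. Taylor's formula also gives $\mathbb E\sigma(Y_N)\le\frac14+C\bar\zeta_N$. Hence

$$
Q\big((\tfrac12,\infty)\big)\le\tfrac14-c'/N+C\bar\zeta_N .
$$

In any coupling with $P$, mass at least $c'/N-C\bar\zeta_N$ must move a distance of at least $1/2$. This proves the claim. ∎
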